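# Short Proofs for Dimension Reduction in Kernel Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Indyk showed that hash functions whose collision probability approximates a kernel yield an explicit feature map of dimension $O(\epsilon^{-2}\log(1/\delta))$. We prove their theorem in one step, including its running-time bound and quoting no other result. The proof is shorter than theirs. In substance, however, it combines known arguments of Charikar and Hoeffding, and we do not claim that it is simpler than that combination.

The new simplification is in the analysis of the hash families to which the theorem is applied. Two elementary inequalities replace the external estimates used there. They also reduce the evaluation time for the near-Gaussian kernel from $2^{\tilde O(1/\epsilon^2)}$ to $2^{\tilde O(1/\epsilon)}$.

## 1 Introduction

A kernel $K$ on a data space $\mathcal S$ is a scalar product of feature vectors, which often have infinitely many coordinates. To run linear algorithms on the features, one wants a short substitute for them: an easily computed random map $F:\mathcal S\to\mathbb R^k$ with $F(x)\cdot F(y)\approx K(x,y)$.

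Andoni and Indyk [2] obtain such maps from *locality-sensitive hashing (LSH)*. Their main theorem [2, Lemma 2.2] turns a hash family with collision probability close to $K$ into a map $F$. They then exhibit such families for several kernels. This note reproves both parts.

**Related work.** The framework of [2] generalizes the random binning features of Rahimi and Recht [12]. The proof in [2] first encodes hash values in unary and bounds the number of collisions. It then passes to random signs, bounds the resulting noise by a second Chernoff bound, and combines the two estimates.

Earlier, Charikar [5] observed that composing an LSH function with a pairwise independent one-bit hash changes its collision probability from $p$ to $(1+p)/2$. This device is now standard (see, e.g., [13, §2.6]). Followed by Hoeffding's inequality [11], it gives the simplest proof of the main theorem that we know to be available from the literature.

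The hardest family in [2] is the ball-carving hash of [1]. Its analysis in [2] quotes a covering lemma and a collision formula from [1], the Johnson–Lindenstrauss lemma, and a theorem of Diaconis and Freedman [9]. Charikar and Siminelakis [6] give further collision bounds for this hash. For the Euclidean Laplacian kernel, Gorodissky and Wagner [10] recently constructed an exact family on bounded regions. They also review the earlier approximate families, which embed $\ell_2$ into $\ell_1$.

**Our contribution.** We prove the main theorem with one identity and one tail estimate. The signs are random parities, as in universal hashing [4]. They are as cheap as the hash function itself, whereas [2] uses fully random sign tables and does not discuss their cost. The identity is Charikar's idea and the tail estimate is Hoeffding's. So for the theorem alone we improve on the proof in [2], but fall short of an essentially simpler argument than the one implicit in [5, 11].

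The gain is larger for the whole derivation, from a concrete kernel to its map $F$. We analyze ball carving from scratch, and a variance computation takes the place of the Johnson–Lindenstrauss lemma. This shows that projecting to $O(1/\epsilon)$ dimensions suffices, where [2] uses $O(\epsilon^{-2}\log(1/\epsilon))$. We also obtain the $0.16$-approximation of the Gaussian kernel without ball carving.

## 2 Kernel Approximation from LSH

### 2.1 Definition

The following notion asks a random hash function to collide on two points with probability close to their kernel value.

**Definition 2.1** ([2]). *A distribution $\mathcal H$ on functions $h:\mathcal S\to U$ is a* family of $\epsilon$-approximate $K$-kernel hash functions (KHF) *if, for all $x,y\in\mathcal S$,*
$$\Big|\Pr_{h\sim\mathcal H}[h(x)=h(y)]-K(x,y)\Big|\le\epsilon .$$

For example, reading one uniformly random coordinate of $x\in\{0,1\}^d$ gives a $0$-approximate family for the kernel $1-\|x-y\|_1/d$.

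### 2.2 From kernel hash functions to kernel maps

Each coordinate of $F(x)$ will be a random parity of a hash of $x$.

**Theorem 2.2** ([2, Lemma 2.2]). *Let $\epsilon>0$ and $0<\delta<1$, and let $\mathcal H$ be a family of $\epsilon$-approximate $K$-kernel hash functions. Put $k=\lceil 2\epsilon^{-2}\ln(2/\delta)\rceil$. There is a random map $F:\mathcal S\to\{\pm1/\sqrt k\}^k$ such that, for all $x,y\in\mathcal S$,*
$$\Pr\big[\,|F(x)\cdot F(y)-K(x,y)|<2\epsilon\,\big]\ge1-\delta .$$
*If functions from $\mathcal H$ take time $T$ to evaluate, then $F$ takes time $O(kT)$.*

We regard the elements of $U$ as distinct, finitely supported vectors over $\mathbb F_2$. This loses no generality. A computed hash value is a bit string, to which we append a $1$ and then zeros. For an abstract set $U$, where running time is not at issue, we use indicator vectors.

*Proof.* Draw $h\sim\mathcal H$ and, independently, a vector $r$ of independent fair bits. Let $f(x)=(-1)^{\langle r,h(x)\rangle}$, and let $F=(f_1,\dots,f_k)/\sqrt k$ for independent copies $f_i$ of $f$. A parity takes one pass over the hash value, which gives the time bound.

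Fix $x,y$. Then $F(x)\cdot F(y)$ is the average of $k$ independent copies of the sign
$$X=(-1)^{\langle r,\,h(x)+h(y)\rangle}.$$
Given $h$, this sign is $1$ if $h(x)=h(y)$ and is fair otherwise. Hence $\mathbb EX=p$, where $p=\Pr[h(x)=h(y)]$.

Since $X^2=1$, the function $M(\lambda)=\mathbb Ee^{\lambda X}$ satisfies $(\ln M)''=1-(M'/M)^2\le1$. Thus $\ln M(\lambda)\le\lambda p+\lambda^2/2$. Markov's inequality with $\lambda=\pm\epsilon$ gives
$$\Pr\big[\,|F(x)\cdot F(y)-p|\ge\epsilon\,\big]\le2e^{k\epsilon^2/2-k\epsilon^2}\le\delta .$$
Finally, $|p-K(x,y)|\le\epsilon$ by Definition 2.1. □

### 2.3 Families of kernel hash functions

We now go through the kernels of [2]. In each case Theorem 2.2 turns the family into a map $F$. The lemmas are proved in the appendix. Throughout, $\sigma>0$ is a bandwidth, $0<\epsilon\le1/2$, all random choices are independent, and arithmetic operations have unit cost.

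**Laplacian kernel.** Let $L(x,y)=e^{-\|x-y\|_1/\sigma}$ on $\mathbb R^d$. As in [2], take $p$ uniformly shifted cubic grids of side $\sigma p$, and let $h(x)$ list the $p$ cells containing $x$.

**Lemma 2.3.** *For $p\ge1/\epsilon$, this is an $\epsilon$-approximate KHF family for $L$.*

For $L_2(x,y)=e^{-\|x-y\|_2/\sigma}$ we use the random lines of Datar et al. [7], in place of the rotated grids suggested in [2]. Draw $g_i\sim N(0,\frac\pi2I_d)$ and uniform $s_i\in[0,\sigma p)$. Let $h(x)$ list the integers $\lfloor(g_i\cdot x-s_i)/(\sigma p)\rfloor$ for $i=1,\dots,p$.

**Lemma 2.4.** *For $p\ge6/\epsilon$, this is an $\epsilon$-approximate KHF family for $L_2$.*

**Near-Gaussian kernel.** Put
$$J(q)=\frac q{2-q},\qquad \operatorname{erfc}(r)=\frac2{\sqrt\pi}\int_r^\infty e^{-z^2}dz,\qquad \kappa=J\circ\operatorname{erfc},$$
and let $K_{\rm erfc}(x,y)=\kappa(\|x-y\|_2/\sigma)$.

The hash function is that of [1, 2]. For an integer $t\ge2$, set $w=\sigma\sqrt{t/8}$ and $N=\lceil(2\sqrt t)^t\ln t\rceil$. Draw a $t\times d$ matrix $A$ with $N(0,1/t)$ entries. For $u=1,\dots,N$, *grid $u$* consists of the open balls of radius $w$ centered at a uniformly shifted copy of $4w\mathbb Z^t$. The value $h(x)$ names the first grid that covers $Ax$, together with the ball of that grid containing $Ax$. If no grid covers $Ax$, set $h(x)=\bot$.

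**Lemma 2.5.** *This is an $O(1/t)$-approximate KHF family for $K_{\rm erfc}$, with an absolute implied constant. Hence error $\epsilon$ is achieved with evaluation time $O(d/\epsilon)+2^{O(\epsilon^{-1}\log(1/\epsilon))}$.*

In [2], the same family approximates the Gaussian kernel $G(x,y)=e^{-\|x-y\|_2^2/\sigma^2}$ to within $0.16$. Random lines already achieve this constant.

**Lemma 2.6.** *The family of Lemma 2.4, with bandwidth $\sigma/0.91$ and $p=6000$, is a $0.16$-approximate KHF family for $G$. Its evaluation time is $O(d)$.*

**Jaccard kernel.** Order a finite universe at random, and hash a nonempty set to its first element [3]. Sets $A$ and $B$ collide exactly when the first element of $A\cup B$ lies in $A\cap B$. This has probability $|A\cap B|/|A\cup B|$.

**Geodesic kernel.** Hash a unit vector $x$ to $\operatorname{sign}(g\cdot x)$, where $g$ is a standard Gaussian vector [5, 8]. The projection of $g$ to a plane containing $x$ and $y$ has a uniform direction. So vectors at angle $\theta$ collide with probability $1-\theta/\pi$.

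## A Proofs for the families of Section 2.3

Write $a_+=\max(a,0)$. We use two facts. The first is classical [14, §12.2]. The second is the usual Taylor estimate for the bias of a function of a random variable, in a scale-free form.

**Fact A.1.** *For $u\ge0$ and real $p\ge1$,*
$$e^{-u}(1-u^2/p)\le(1-u/p)_+^p\le e^{-u}.$$

*Proof.* The upper bound follows from $1-v\le e^{-v}$. If $u>p$, the left side is negative. If $u\le p$, then $e^u\ge(1+u/p)^p$ and Bernoulli's inequality give
$$e^u(1-u/p)^p\ge(1-u^2/p^2)^p\ge1-u^2/p.\qquad\square$$

**Fact A.2.** *Let $\varphi:[0,\infty)\to[0,1]$ satisfy $|s\varphi'(s)|\le C$ and $|s^2\varphi''(s)|\le C$ for all $s>0$. If $V\ge0$ has mean $1$, then for all $s\ge0$,*
$$|\mathbb E\varphi(sV)-\varphi(s)|\le(4+2C)\operatorname{Var}V.$$

*Proof.* Assume $s>0$, and let $R(v)=\varphi(sv)-\varphi(s)-s\varphi'(s)(v-1)$. For $v\ge1/2$, Taylor's theorem gives $|R(v)|\le2C(v-1)^2$. For $0\le v<1/2$, we have $|R(v)|\le1+C|v-1|\le(4+2C)(v-1)^2$. Now take the expectation of $R(V)$, in which the linear term vanishes. □

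*Proof of Lemma 2.3.* Let $\Delta_j=|x_j-y_j|/\sigma$ and $\Delta=\sum_j\Delta_j$. The collision probability is $\prod_j(1-\Delta_j/p)_+^p$, which lies between $(1-\Delta/p)_+^p$ and $e^{-\Delta}$. By Fact A.1, these bounds differ by at most $\Delta^2e^{-\Delta}/p\le1/p$. □

*Proof of Lemma 2.4.* Assume $x\ne y$. Let $\Delta=\|x-y\|_2/\sigma$ and $Y_i=|g_i\cdot(x-y)|/\|x-y\|_2$. The $Y_i$ are independent, with mean $1$ and variance $\pi/2-1<1$. The collision probability is $P=\mathbb E\prod_i(1-\Delta Y_i/p)_+$.

By independence, convexity and Fact A.1, $P\ge(1-\Delta/p)_+^p\ge e^{-\Delta}-1/p$. For the upper bound, let $V$ be the average of the $Y_i$. Fact A.2 with $\varphi(s)=e^{-s}$ and $C=1$ gives $P\le\mathbb Ee^{-\Delta V}\le e^{-\Delta}+6/p$. □

*Proof of Lemma 2.5.* Rescale so that $\sigma=2$ and $w^2=t/2$. Fix $A$ for now, and put $\rho=\|Ax-Ay\|_2$.

*The collision probability.* Let $B$ be the ball of radius $w$ about the origin. It contains a cube of side $2w/\sqrt t$, so one grid covers a given point with probability
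$$\alpha=\operatorname{vol}(B)/(4w)^t\ge(2\sqrt t)^{-t}.$$
All $N$ grids miss $Ax$ with probability at most $e^{-\alpha N}\le1/t$. At a cost of $1/t$ in the collision probability, we may therefore use infinitely many grids.

Let $W$ be uniform in $B$. Two balls of radius $w$ with centers at distance $\rho$ intersect in two caps, which make up a fraction $q=\Pr[|W_1|>\rho/2]$ of either ball.

Suppose $\rho<2w$. Then $Ax$ and $Ay$ cannot lie in different balls of one grid. So a grid covers both points with probability $\alpha q$, and at least one of them with probability $\alpha(2-q)$. The points collide exactly when the first grid covering either covers both, which has probability $J(q)$. If $\rho\ge2w$, the collision probability and $J(q)$ are both $0$.

*From the ball to the Gaussian.* The density $f$ of $W_1$ is proportional to $b(z)=(1-2z^2/t)_+^{(t-1)/2}$. Fact A.1 with $u=z^2$ and $p=t/2$ gives
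$$e^{-z^2}(1-2z^4/t)\le b(z)\le e^{-(1-1/t)z^2}.$$
The upper bound implies $\int b\le\sqrt\pi/(1-1/t)$. With $\gamma(z)=e^{-z^2}/\sqrt\pi$, the lower bound then implies
$$f(z)\ge\gamma(z)\Big(1-\frac{1+2z^4}t\Big).$$
Both $f$ and $\gamma$ are probability densities, and $\int z^4\gamma=3/4$. Therefore
$$|q-\operatorname{erfc}(\rho/2)|\le\int(\gamma-f)_+\le\frac5{2t}.$$
Since $J$ is $2$-Lipschitz on $[0,1]$, the collision probability of $h$ given $A$ is within $5/t+1/t=6/t$ of $\kappa(\rho/2)$.

*Averaging over $A$.* Let $s=\|x-y\|_2^2/4$. Then $(\rho/2)^2$ is distributed as $sV$, where $V$ is the average of $t$ independent squared standard Gaussians. Thus $\mathbb EV=1$ and $\operatorname{Var}V=2/t$. For $\varphi(s)=\kappa(\sqrt s)$ and $r=\sqrt s$,
$$s\varphi'(s)=\tfrac12r\kappa'(r),\qquad s^2\varphi''(s)=\tfrac14\big(r^2\kappa''(r)-r\kappa'(r)\big).$$
The derivatives $J'$ and $J''$ are bounded on $[0,1]$, so $\kappa'$ and $\kappa''$ are $O((1+r)e^{-r^2})$. Both expressions above are therefore bounded, and Fact A.2 gives
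$$|\mathbb E\kappa(\rho/2)-K_{\rm erfc}(x,y)|=O(1/t).$$

*Running time.* Computing $Ax$ takes $O(dt)$ operations. Each grid is tested in $O(t)$ operations by rounding to its nearest center. Taking $t=\Theta(1/\epsilon)$ gives the stated bound. □

*Proof of Lemma 2.6.* Let $c=0.91$ and $D(r)=e^{-r^2}-e^{-cr}$. By Lemma 2.4 with $\epsilon=0.001$, it suffices to show that $|D|<0.159$ on $[0,\infty)$.

The function $D$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $-\psi$, where $\psi(r)=\ln(2r/c)+cr-r^2$ is strictly concave and tends to $-\infty$ at both ends. Direct evaluation gives $\psi(0.372)<-0.001$ and $\psi(1.685)>0.003$. Hence $D$ attains its maximum at a root $r_1>0.372$ of $\psi$, and its minimum at a root $r_2>1.685$.

At a root of $\psi$, the function $D$ equals $m(r)=e^{-r^2}(1-2r/c)$. Comparing factor by factor, $m(r_1)\le m(0.372)<0.1589$. Also $m'(r)=\frac2ce^{-r^2}(2r^2-cr-1)>0$ for $r\ge1$, so $m(r_2)\ge m(1.685)>-0.1581$. □
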